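# Dynamic Average Consensus under Communication Delay: An $N^{3/2}$ Law for Linear Anonymous Algorithms on Integer-Weighted Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $N$ agents can track the average of their reference signals over a fixed, strongly connected and weight-balanced (SCWB) digraph when messages are delayed by up to $\tau$. If the signals vary at rate $\gamma$, the standard algorithm has worst-case error $\Omega(\gamma\tau N^2)$ for every admissible gain. For digraphs with integer weights, including unweighted ones, we give a linear algorithm with three states per agent whose ultimate error is $O(\gamma\tau dN^{3/2})$, where $d$ is the maximum degree. The agents need $N$, $d$ and $\tau$ up to constant factors. The delays may differ between links and vary arbitrarily, provided messages are time-stamped. We also consider all linear algorithms in which the agents follow a common rule and receive the weighted sum of their neighbors' messages. For large even $N$, each such algorithm has error $\Omega(\gamma\tau N^{3/2})$ on some unweighted SCWB digraph of degree two, so the exponent is optimal in this class. With real weights and $N$ a power of two, the lower bound becomes $\Omega(\gamma\tau N^2)$. The upper bound rests on a formula for the antisymmetric part of the Laplacian pseudoinverse in terms of a random Euler tour.

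## I. Introduction

Dynamic average consensus asks a group of agents, each observing its own time-varying signal, to follow the network-wide average of these signals by exchanging messages with neighbors. It is a building block for formation control, sensor fusion and distributed optimization [2]. Without delay, the error of the standard algorithm [3], [4] can be made as small as desired by raising a gain. Delay limits this gain and thus puts a floor under the error. Our aim is to locate this floor on directed networks when the algorithm may be redesigned.

Delay margins for static consensus on undirected graphs were obtained in [5], [6]. Moradian and Kia [1] treated dynamic average consensus on SCWB digraphs with a common constant delay. They determined the admissible delays, related them to the maximum degree and bounded the tracking error. They left link-dependent and time-varying delays for future work.

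The dependence on network size has been studied mostly for static signals. On balanced digraphs with integer weights, the usual iteration converges in $O(dN^2)$ steps for a fixed accuracy [7], and quadratic growth is unavoidable for smooth local updates with one scalar state [8]. On undirected graphs, momentum gives a square-root acceleration [9], [10], which Olshevsky [11] used to reach consensus in $O(N)$ steps knowing only a bound on $N$. These arguments need a real spectrum. Linear time is also possible with spanning trees, or with coefficients computed for the particular graph [12] (see the discussion in [11]). To our knowledge, no linear rule chosen independently of the graph was known to be subquadratic on all unweighted balanced digraphs of bounded degree, nor was linear time known to be impossible.

In this paper, we show that the optimal exponent is $3/2$.

- On every SCWB digraph with integer weights, a three-state algorithm has tracking error $O(\gamma\tau dN^{3/2})$ under arbitrary bounded delays of time-stamped messages (Theorem III.2). Its discrete-time form computes a static average to relative accuracy $\varepsilon$ in $O(dN^{3/2}\log(1/\varepsilon))$ steps when there is no delay (Theorem III.3).
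- No linear anonymous algorithm (Definition 1) has a smaller exponent, even on unweighted digraphs of degree two with a known constant delay (Theorem IV.1).
- If real weights are allowed, no such algorithm has an exponent below two (Theorem IV.2).

The gap between integer and real weights comes from a graph-theoretic identity (Theorem III.1). The Laplacian pseudoinverse of an integer-weighted SCWB digraph can have norm of order $N^2$, but its antisymmetric part is an average of those of directed rings, and so has norm $O(N)$. Slow modes are therefore almost reversible, and momentum can be applied to them alone.

We derive this identity from the BEST theorem [13]. Other skew-symmetric matrices attached to Euler tours appear in [14], [15], and forest formulas for the pseudoinverse in [16]; we are not aware of an earlier statement of our identity. The algorithm combines the momentum of [9], [11] with leakage and integral action as in [2], [4]. The lower bound uses a discretization argument of the type in [17].

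*Notations:* The norm $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\mathrm i$ is the imaginary unit. We let $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

A digraph $\mathcal G$ on $N\ge2$ nodes has adjacency matrix $A=[a_{ij}]\ge0$ with zero diagonal. An arc $i\to j$, that is $a_{ij}>0$, means that $i$ receives from $j$. The digraph is weight-balanced if $d_i:=\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$, and *integer* if all $a_{ij}$ are integers. We let $d=\max_id_i$ and $L=\operatorname{Diag}(d_i)-A$, with pseudoinverse $L^+$. For a SCWB digraph, $\hat\lambda_2$ is the smallest nonzero eigenvalue of $(L+L^\top)/2$. Balance and the Cauchy–Schwarz inequality give

$$
\operatorname{Re}u^*Lu=\tfrac12\sum_{i,j}a_{ij}|u_i-u_j|^2,\qquad \|Lu\|^2\le2d\operatorname{Re}u^*Lu,\qquad u\in\mathbb C^N. \tag{1}
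$$

An integer SCWB digraph has $\hat\lambda_2\ge N^{-2}$. Indeed, a real unit vector in $\mathbf 1^\perp$ has two entries that differ by at least $2/\sqrt N$, and we may apply Cauchy–Schwarz along a path joining them.

## II. Problem statement

The agents interact over a fixed SCWB digraph. Agent $i$ observes a locally Lipschitz signal $r^i:[0,\infty)\to\mathbb R$ and produces an estimate $x^i$. As in [1], we assume $\|\Pi\dot r(t)\|\le\gamma$ almost everywhere. The tracking error is

$$
E(t)=\|x(t)-Jr(t)\|,
$$

which bounds the error of every agent. The algorithm analyzed in [1] is

$$
x^i=z^i+r^i,\qquad \dot z^i(t)=-\beta\sum_ja_{ij}\big(x^i(t-\tau)-x^j(t-\tau)\big). \tag{2}
$$

On the unweighted undirected ring with $N\ge4$ even, exponential stability requires $\beta\tau<\pi/8$ [1], [5]. Let $r(t)=\gamma tu$, with $u$ a unit eigenvector for $\hat\lambda_2\le4\pi^2/N^2$. Then, for every admissible gain,

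$$
E(t)\to\gamma/(\beta\hat\lambda_2)\ge2\pi^{-3}\gamma\tau N^2 .
$$

We compare (2) with the following class.

**Definition 1** (Linear anonymous algorithm). For a common constant delay $\tau>0$, a linear anonymous algorithm has the form

$$
y^i=\mathcal F_1r^i+\mathcal F_2u^i,\qquad x^i=\mathcal F_3r^i+\mathcal F_4u^i,\qquad u^i(t)=\sum_ja_{ij}y^j(t-\tau), \tag{3}
$$

with all signals zero for $t<0$. The message $y^i$ may have any dimension. The $\mathcal F_k$ are causal linear maps, possibly time-varying and of unlimited memory. They may depend on $N$, $\tau$, $d$ and $d_i$, but on nothing else about the digraph or the agent.

This class contains (2), proportional-integral estimators that use only $L$, and polynomial and momentum filters. Our objective is to find the smallest worst-case value of $\limsup_{t\to\infty}E(t)$ in this class, as a function of $N$, and to attain it with an algorithm that also tolerates nonuniform time-varying delays.

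## III. Convergence analysis in the presence of time-varying communication delays

We first establish a property of integer digraphs and then use it in continuous and discrete time.

### A. The Laplacian of an integer SCWB digraph

Regard an integer SCWB digraph as a multigraph with $a_{ij}$ distinguishable arcs from $i$ to $j$. A *transition system* matches, at each node, the incoming arc ends with the outgoing ones. It splits the arcs into closed trails, and it is an *Euler tour* if there is only one trail.

We use the BEST and matrix-tree theorems [13] in the following form. In a balanced multigraph with all $d_i\ge1$ and with loops allowed, the number of Euler tours is

$$
\det L^{(c)}\prod_i(d_i-1)!, \tag{4}
$$

where $L^{(c)}$ is $L$ without the row and column of an arbitrary node $c$. Both the count and (4) vanish if the multigraph is disconnected.

Choose an Euler tour uniformly at random. Independently, at each node mark one outgoing arc uniformly at random. The order in which the tour passes through the marked arcs is a cyclic order of the nodes. Let $\mathcal C$ be the unweighted directed ring with this order.

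**Theorem III.1** (Antisymmetric part of the Laplacian pseudoinverse). *For every integer SCWB digraph,*

$$
L^+-(L^+)^\top=\mathbb E\big[L_{\mathcal C}^+-(L_{\mathcal C}^+)^\top\big]. \tag{5}
$$

*Consequently, for all $u\in\mathbb C^N$,*

$$
|\operatorname{Im}u^*Lu|\le\tfrac12\cot(\pi/N)\,\|Lu\|^2\le\frac N{2\pi}\|Lu\|^2. \tag{6}
$$

*Proof.* Fix a node $c$, and let $\Gamma$ be $(L^{(c)})^{-1}$ padded with a zero row and column at $c$. Since the columns of $L$ sum to zero,

$$
(L\Gamma)_{ij}=\delta_{ij}-\delta_{ic}\qquad(j\ne c). \tag{7}
$$

Hence $L\Gamma u=u$ on $\mathbf 1^\perp$, and $L^+=\Pi\Gamma\Pi$.

Take distinct nodes $a,b\ne c$ and condition on the marks. Write $k'$ for the head of the marked arc of $k$. Cut the marked arcs of $a,b,c$ in half. Let $\sigma_+$ be the cycle $a\mapsto b\mapsto c\mapsto a$, and let $\sigma_-$ be its inverse. For $\sigma\in\{\mathrm{id},\sigma_+,\sigma_-\}$, join the first half of the arc of $k$ to the second half of the arc of $\sigma(k)$. This gives balanced multigraphs $\mathcal G,\mathcal G_+,\mathcal G_-$ with the same degrees and the same transition systems.

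A system with a closed trail avoiding the cuts is a tour in none of the three. Any other system defines a permutation $\chi$ of $\{a,b,c\}$: after leaving along the second half of the arc of $k$, the next cut reached is that of $\chi(k)$. The system is a tour for the joining $\sigma$ exactly when $\chi\circ\sigma$ is a 3-cycle.

Let $n_0,n_+,n_-$ count the systems with $\chi=\mathrm{id},\sigma_+,\sigma_-$. Then $\mathcal G,\mathcal G_+,\mathcal G_-$ have $n_++n_-$, $n_0+n_+$ and $n_0+n_-$ tours, respectively. Let $S=1$ if $\mathcal C$ visits $a,b,c$ in this cyclic order, and $S=-1$ otherwise. By (4),

$$
\mathbb E[S\mid\text{marks}]=\frac{n_+-n_-}{n_++n_-}=\frac{\det L_+^{(c)}-\det L_-^{(c)}}{\det L^{(c)}} .
$$

The matrices $L_\pm^{(c)}$ differ from $L^{(c)}$ only in rows $a$ and $b$. With the row vectors $\ell_k=(\Gamma_{k'a},\Gamma_{k'b})$, the matrix determinant lemma gives $\det L_\pm^{(c)}/\det L^{(c)}=\det(I_2+M_\pm)$, where

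$$
M_+=\begin{bmatrix}\ell_a-\ell_b\\ \ell_b-\ell_c\end{bmatrix},\qquad M_-=\begin{bmatrix}\ell_a-\ell_c\\ \ell_b-\ell_a\end{bmatrix}=\begin{bmatrix}1&1\\-1&0\end{bmatrix}M_+ .
$$

Since $\det M_+=\det M_-$, we obtain

$$
\mathbb E[S\mid\text{marks}]=\operatorname{tr}M_+-\operatorname{tr}M_-=\Gamma_{a'b}-\Gamma_{b'a}+\Gamma_{c'a}-\Gamma_{c'b}.
$$

Now average over the marks. We have $(L\Gamma)_{ij}=d_i(\Gamma_{ij}-\mathbb E\Gamma_{i'j})$, so (7) gives

$$
\mathbb E\Gamma_{a'b}=\Gamma_{ab},\qquad \mathbb E\Gamma_{b'a}=\Gamma_{ba},\qquad \mathbb E\Gamma_{c'a}=\mathbb E\Gamma_{c'b}=1/d_c .
$$

Thus $\Gamma_{ab}-\Gamma_{ba}=\mathbb ES$. Applied to the ring $\mathcal C$ itself, the same formula reads $(\Gamma_{\mathcal C})_{ab}-(\Gamma_{\mathcal C})_{ba}=S$. All remaining entries of the antisymmetric parts vanish, so $\Gamma-\Gamma^\top=\mathbb E[\Gamma_{\mathcal C}-\Gamma_{\mathcal C}^\top]$. Multiplying by $\Pi$ on both sides proves (5).

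The matrix $L_{\mathcal C}$ is normal, and the reciprocals of its nonzero eigenvalues $1-\mathrm e^{2\pi\mathrm ik/N}$ have imaginary parts $\frac12\cot(\pi k/N)$. Hence $\|L^+-(L^+)^\top\|\le\cot(\pi/N)$. Finally, with $q=Lu$, the complex conjugate of $u^*Lu$ equals $q^*L^+q$. This gives (6). ∎

### B. Continuous-time case

We propose the algorithm

$$
\begin{aligned}
x^i&=z^i+r^i,\qquad y^i=x^i+p^i,\\
\dot z^i(t)&=-2\alpha z^i(t)-\beta\sum_ja_{ij}\big(y^i(t-\tau_{ij}(t))-y^j(t-\tau_{ij}(t))\big),\\
\dot p^i&=\alpha(x^i+v^i),\qquad \dot v^i=\alpha(x^i-\epsilon v^i).
\end{aligned} \tag{8}
$$

Each agent transmits only the scalar $y^i$. The delays $\tau_{ij}(t)\in[0,\tau]$ are arbitrary measurable functions. As in (2), a received value is compared with the agent's own value from the same instant, which time stamps make possible.

The initial states are arbitrary, and the initial history of $y$ is any bounded Borel function. We say that the algorithm starts *from rest* if these data and $r(0)$ are zero. The parameters satisfy

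$$
U\ge\max\{N,100\},\qquad \beta>0,\qquad\alpha=\beta/U,\qquad U^{-1/2}\le\epsilon\le\min\Big\{\tfrac1{10},\big(U\hat\lambda_2\big)^{1/2}\Big\}. \tag{9}
$$

For an integer SCWB digraph, $\epsilon=U^{-1/2}$ is always allowed, so no spectral information is needed.

For the analysis, rescale time by $\alpha$. Then $\alpha$ becomes $1$, $\beta$ becomes $U$, and the delay bound becomes $\theta=\alpha\tau$. Let $B$ be the restriction of $UL$ to $\mathbf 1^\perp$, let $D=2Ud$, and write $|u|_B^2=\operatorname{Re}u^*Bu$. For an integer SCWB digraph, (1), (6) and (9) give, for all complex $u\perp\mathbf 1$,

$$
|u|_B^2\ge\epsilon^2\|u\|^2,\qquad |\operatorname{Im}u^*Bu|\le\tfrac16\|Bu\|^2,\qquad \|Bu\|^2\le D|u|_B^2,\qquad D\epsilon^2\ge1. \tag{10}
$$

We write $\dot z=-2z-ULy+\eta$, where

$$
\eta^i(t)=U\sum_ja_{ij}\Big[(y^i-y^j)(t)-(y^i-y^j)(t-\tau_{ij}(t))\Big]. \tag{11}
$$

Let a tilde denote multiplication by $\Pi$, and set $f=\Pi\dot r$ and $\xi=2\tilde r-B\tilde p$. Then

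$$
\dot{\tilde x}=-(2I+B)\tilde x+\xi+f+\tilde\eta,\qquad \dot\xi=2f-B(\tilde x+\tilde v),\qquad \dot{\tilde v}=\tilde x-\epsilon\tilde v. \tag{12}
$$

We view (12) as a delay-free system with inputs $f,\tilde\eta$ and output $w=\Pi\dot y=\dot{\tilde x}+\tilde x+\tilde v$. Put $\rho=\epsilon/4$ and

$$
[\phi]_t=\Big(\int_0^t\mathrm e^{2\rho\zeta}\|\phi(\zeta)\|^2\,\mathrm d\zeta\Big)^{1/2}.
$$

**Lemma III.1** (Stability and gains of (12)). *Assume (10) and $0<\epsilon\le1/10$. Every eigenvalue of the state matrix of (12) has real part less than $-\rho$. From zero initial state and for locally square-integrable inputs,*

$$
\big[\,|w|_B\big]_t\lesssim\sqrt D\,\big([f]_t+[\tilde\eta]_t\big),\qquad \mathrm e^{\rho t}\|\tilde x(t)\|\lesssim\rho^{-1/2}\big([f]_t+[\tilde\eta]_t\big). \tag{13}
$$

The proof is in the Appendix. With this lemma we can close the loop through the delays.

**Theorem III.2** (Convergence of (8) over integer SCWB digraphs). *There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. Let $\mathcal G$ be an integer SCWB digraph, let (9) hold, and let $\beta d\tau\le c_0$. Put $T=4U/(\beta\epsilon)$. For all measurable delays $\tau_{ij}(t)\in[0,\tau]$, every trajectory of (8) satisfies*

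$$
E(t)\le\kappa\,\mathrm e^{-t/T}+C\Big(T\int_0^t\mathrm e^{-2(t-\zeta)/T}\|\Pi\dot r(\zeta)\|^2\,\mathrm d\zeta\Big)^{1/2}, \tag{14}
$$

*where $\kappa$ is independent of $t$ and is zero for a start from rest. In particular, for $\tau>0$, $\epsilon=U^{-1/2}$ and $\beta=c_0/(d\tau)$,*

$$
\limsup_{t\to\infty}E(t)\le\frac{4C}{c_0}\,\gamma\,\tau\,d\,U^{3/2}. \tag{15}
$$

*Proof.* We work in rescaled time, where $D\theta=2\beta d\tau\le2c_0$ and $\theta\le1$. The linear delay equation has a global, locally Lipschitz solution, so all the norms below are finite.

Write $\eta=\eta_0+\eta_1$, where $\eta_1$ is (11) with the initial history of $y$ replaced by the constant $y(0)$. Then $\eta_0$ is bounded and vanishes after time $\theta$. Set $w=0$ for negative times. Since $\dot y^i-\dot y^j=w^i-w^j$, Cauchy–Schwarz and (1) give

$$
\|\eta_1(t)\|^2\le U^2d\,\theta\int_{t-\theta}^t\sum_{i,j}a_{ij}(w^i-w^j)^2\,\mathrm d\zeta=D\theta\int_{t-\theta}^t|w|_B^2\,\mathrm d\zeta .
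$$

Therefore $[\eta_1]_t\le\mathrm e^{\rho\theta}\theta\sqrt D\,[\,|w|_B]_t$.

Split the solution of (12) into its free response and its zero-state response. By Lemma III.1, the free response decays at an exponential rate larger than $\rho$. The first inequality in (13) then yields

$$
[\eta]_t\le\kappa_0+C_1D\theta\big([f]_t+[\eta]_t\big).
$$

Here $C_1$ is absolute, while $\kappa_0$ is independent of $t$ and vanishes from rest. Choose $c_0=\min\{1,1/(4C_1)\}$. Then $[\eta]_t\le2\kappa_0+[f]_t$.

We have $x-Jr=\tilde x+Jz$. The first term is controlled by the second inequality in (13) and the decay of the free response. The second term obeys $J\dot z=-2Jz+J\eta$, so

$$
\mathrm e^{\rho t}\|Jz(t)\|\le\|Jz(0)\|+[\eta]_t .
$$

Altogether, $\mathrm e^{\rho t}E(t)\le\kappa+C\rho^{-1/2}[f]_t$. Since $T=1/(\alpha\rho)$, returning to the original time gives (14). The last term of (14) is at most $C\gamma T$, which gives (15). ∎

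For static signals, (14) gives exponential convergence to the exact average from any initial state. The agents may tune $\beta$ using any upper bounds on $d$ and $\tau$.

The average of the states $p^i$ integrates the signals and may grow without bound, although it does not affect $x$. A similar drift occurs in other initialization-free estimators [2]. For a common constant delay and a start from rest, it can be avoided as follows. Transmit $x$, set $u(t)=Lx(t-\tau)$, and run

$$
\dot z=-2\alpha z-\beta(u+p'),\qquad \dot p'=\alpha(u+v'),\qquad \dot v'=\alpha(u-\epsilon v').
$$

This produces the same $x$, with $p'(t)=Lp(t-\tau)$ and $v'(t)=Lv(t-\tau)$. If $r$ is bounded, then so are $z$, $u$, $v'$ and $\dot p'$. The first equation bounds the integrals of $p'$ over unit intervals, so $p'$ is bounded too.

### C. Discrete-time case

Suppose that at step $k$ agent $i$ has the value sent by agent $j$ at step $k-\nu_{ij}(k)$, where $\nu_{ij}(k)\in\{0,\dots,\bar\nu\}$. Define

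$$
u^i(k)=\sum_ja_{ij}(y^i-y^j)(k-\nu_{ij}(k)).
$$

On $[k,k+1)$, hold the coupling sum in (8) at $u^i(k)$ and interpolate $r^i$ linearly. Exact integration gives, for $s^i=(z^i,p^i,v^i)$, a recursion

$$
s^i(k+1)=Fs^i(k)+b_0r^i(k)+b_1r^i(k+1)+b_2u^i(k). \tag{16}
$$

The $3\times3$ matrix $F$ and the vectors $b_0,b_1,b_2$ depend only on $\alpha,\beta,\epsilon$.

**Theorem III.3** (Convergence of (16) over integer SCWB digraphs). *Let $\mathcal G$ be an integer SCWB digraph. Use (9) with $\epsilon=U^{-1/2}$ and $\beta=c_0/(d(\bar\nu+1))$, and put $T=4(\bar\nu+1)dU^{3/2}/c_0$.*

*(a) If $\|\Pi(r(k+1)-r(k))\|\le\gamma$ for all $k$, then $\limsup_kE(k)\le C\gamma T$.*

*(b) Given static values $r_\star$, start from rest and use the input $r(k)=\min\{1,k/\lceil T\rceil\}\,r_\star$. Then, for $k\ge\lceil T\rceil$,*

$$
\|x(k)-Jr_\star\|\le C\mathrm e^{-(k-\lceil T\rceil)/T}\|\Pi r_\star\|.
$$

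*Proof.* The iterates are samples of a trajectory of (8) with $\tau_{ij}(t)=t-k+\nu_{ij}(k)\le\bar\nu+1$ on $[k,k+1)$. Both claims follow from (14). In (b), $\kappa=0$ and $\dot r$ equals $r_\star/\lceil T\rceil$ up to time $\lceil T\rceil$ and zero afterwards. ∎

## IV. Lower bounds in the presence of a constant communication delay

We first reduce the tracking problem to a question about polynomials.

**Lemma IV.1** (From polynomials to tracking error). *Let $\mathscr G$ be a finite family of SCWB digraphs on $N$ nodes with all $d_i=2$. Let $Z$ be the set of eigenvalues on $\mathbf 1^\perp$ of their matrices $W=A/2$. Suppose that, for an integer $K\ge1$, every polynomial $P$ of degree at most $K$ satisfies*

$$
|P(1)|\le2\max_{z\in Z}|P(z)|. \tag{17}
$$

*Then for every linear anonymous algorithm there are a digraph in $\mathscr G$ and a bounded signal with $\|\dot r\|\le\gamma$ such that $\limsup_tE(t)\ge\gamma\tau K/3$.*

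*Proof.* Repeated substitution in (3) gives $x=\sum_{k\ge0}W^k\mathcal H_kr$. Each $\mathcal H_k$ is a scalar linear map that acts entrywise and is the same for all digraphs in $\mathscr G$. Moreover, $(\mathcal H_kr)(t)$ depends only on $r$ up to time $t-k\tau$, so the sum is finite at each time.

For $n\ge1$, let $t_n=(2n-1)K\tau$ and $\phi_n(t)=\max\{0,1-|t-t_n|/(K\tau)\}$. The input $\phi_nu$ produces at time $t_n$ the error vector $(P_n(W)-J)u$, where $P_n$ is a real polynomial of degree at most $K$ that does not depend on the digraph.

If $\|P_n(W)-J\|<1/3$ throughout $\mathscr G$, then $|P_n(1)|>2/3$ and $\max_Z|P_n|<1/3$, contrary to (17). Since $\mathscr G$ is finite, one of its members has $\|P_n(W)-J\|\ge1/3$ for infinitely many $n$.

On that digraph, choose real unit vectors $u_n$ attaining the norms $\|P_n(W)-J\|$, and set $r=\gamma K\tau\sum_n\pm\phi_nu_n$. Choose the signs in turn so that the contribution of the $n$th term to the error at $t_n$ has nonnegative inner product with that of the earlier terms. Later terms do not contribute, by causality. Hence $E(t_n)\ge\gamma K\tau/3$ infinitely often. The supports of the $\phi_n$ have disjoint interiors, so $r$ is bounded and $\|\dot r\|\le\gamma$. ∎

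The eigenvalues we use lie on $N$ equally spaced radii of the unit disk. With $\varpi=\mathrm e^{2\pi\mathrm i/N}$, let

$$
Z_N=\{\varpi^n\cos(2\pi l/N):\ n,l\in\mathbb Z,\ 0<l<N/4\}.
$$

**Lemma IV.2** (A polynomial inequality on $Z_N$). *Let $N$ be even, and let $q\ge1$ be an integer with $q+1\le\sqrt N/18$. Every polynomial $P$ of degree at most $qN$ satisfies $|P(1)|\le2\max_{Z_N}|P|$.*

*Proof.* Write $P(z)=\sum_kP_kz^k$, $\mu=\max_{Z_N}|P|$ and $\Lambda(u)=\max\{0,1-|u|\}$. Define

$$
Q(t)=\sum_{m=0}^qt^m\sum_k\Lambda(k/N-m)P_k .
$$

The integer translates of $\Lambda$ sum to one, so $Q(1)=P(1)$. For $\sigma>0$,

$$
Q(\mathrm e^{-\sigma})=\sum_kP_k\mathrm e^{-\sigma k/N}\psi(k/N),\qquad \psi(u)=\sum_{m\in\mathbb Z}\Lambda(u-m)\mathrm e^{\sigma(u-m)} .
$$

The function $\psi$ is continuous and 1-periodic. Its Fourier coefficients satisfy

$$
\psi_n=\int_{-1}^1\Lambda(u)\mathrm e^{(\sigma-2\pi\mathrm in)u}\,\mathrm du=\frac{2\cosh\sigma-2}{(\sigma-2\pi\mathrm in)^2},\qquad \sum_n|\psi_n|=\frac{\sinh\sigma}\sigma\le\mathrm e^\sigma,
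$$

where we used $\sum_n(\sigma^2+4\pi^2n^2)^{-1}=\coth(\sigma/2)/(2\sigma)$. Hence

$$
Q(\mathrm e^{-\sigma})=\sum_n\psi_nP(\varpi^n\mathrm e^{-\sigma/N}).
$$

It follows that $|tQ(t)|\le\mu$ at $t=\cos^N(2\pi l/N)$ for $0<l<N/4$. The same bound holds trivially at $t=0$.

Let $R(\varphi)=\cos^2\!\varphi\;Q(\cos^2\varphi)$. This is a trigonometric polynomial of degree at most $2(q+1)$, and it attains its maximum modulus on $[0,\pi/2]$. Parametrize this interval by $\cos\varphi=\cos^M\vartheta$, where $M=N/2$ and $\vartheta\in[0,\pi/2]$. The geometric sum formula gives $1-\cos^{2M}\vartheta\ge M\sin^2\vartheta\cos^{2M-2}\vartheta$, so

$$
0\le\frac{\mathrm d\varphi}{\mathrm d\vartheta}=\frac{M\cos^{M-1}\vartheta\,\sin\vartheta}{\sqrt{1-\cos^{2M}\vartheta}}\le\sqrt M .
$$

Every $\vartheta$ is within $2\pi/N$ of a point at which $|R|\le\mu$. Hence every $\varphi\in[0,\pi/2]$ is within $\pi\sqrt{2/N}$ of such a point. Bernstein's inequality $\max|R'|\le2(q+1)\max|R|$ now gives

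$$
\max|R|\le\mu+2(q+1)\pi\sqrt{2/N}\,\max|R|\le\mu+\tfrac12\max|R| .
$$

Thus $|P(1)|=|R(0)|\le2\mu$. ∎

**Theorem IV.1** (Optimality of the exponent $3/2$). *Let $N\ge72^2$ be even. For every linear anonymous algorithm there are a SCWB digraph on $N$ nodes, with weights in $\{0,1\}$ and all $d_i=2$, and a bounded signal with $\|\dot r\|\le\gamma$, such that*

$$
\limsup_{t\to\infty}E(t)\ge\gamma\tau N^{3/2}/108 .
$$

*Proof.* Let $\mathscr G$ consist of all such digraphs. We show that $Z_N\subset Z$. A point of $Z_N$ equals $(\varpi^a+\varpi^b)/2$, where $a,b\in\{0,\dots,N-1\}$ are the residues of $n+l$ and $n-l$. These residues are distinct.

If both are nonzero, let $m=\gcd(a,b)$ and take the digraph on $\mathbb Z_N$ with arcs $k\to k+a/m$ and $k\to k+b/m$. The two steps are distinct, nonzero and coprime, so this digraph belongs to $\mathscr G$. The vector $(\varpi^{mk})_k$ is orthogonal to $\mathbf 1$ and has the required eigenvalue.

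If one residue is zero, the point is $(1+\varpi^{\pm2l})/2$. Take the digraph on $\mathbb Z_{N/2}\times\mathbb Z_2$ with steps $(1,0)$ and $(0,1)$, and the eigenvector $(k,k')\mapsto\varpi^{\pm2lk}$.

Now apply Lemmas IV.2 and IV.1 with $q=\lfloor\sqrt N/18\rfloor-1\ge\sqrt N/36$ and $K=qN$. ∎

The proof applies unchanged in discrete time, with $\tau$ the number of steps a message needs to cross a link.

With a common constant delay, (8) is itself linear anonymous. Hence, for each fixed degree bound of at least two, the optimal worst-case error of linear anonymous algorithms over integer SCWB digraphs with at most $N$ nodes is $\Theta(\gamma\tau N^{3/2})$.

The next result shows that integrality cannot be replaced by a lower bound of order $N^{-2}$ on $\hat\lambda_2$.

**Theorem IV.2** (Quadratic lower bound for real weights). *Let $N\ge8$ be a power of two. For every linear anonymous algorithm there are a real-weighted SCWB digraph on $N$ nodes, with all $d_i=2$ and $\hat\lambda_2\ge2-2\cos(2\pi/N)$, and a bounded signal with $\|\dot r\|\le\gamma$, such that $\limsup_tE(t)\ge\gamma\tau N^2/192$.*

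*Proof.* For odd $a$ and $\sigma\in[0,1]$, give the arcs $k\to k+a$ and $k\to k+a+2$ on $\mathbb Z_N$ the weights $2\sigma$ and $2-2\sigma$. Each step generates $\mathbb Z_N$, which gives strong connectivity and the bound on $\hat\lambda_2$.

The eigenvalues $\sigma\varpi^a+(1-\sigma)\varpi^{a+2}$ of $W$ trace the boundary $\Sigma$ of a regular polygon with inradius $\cos(2\pi/N)$. Let $\deg P\le K=N^2/64$. Apply the maximum principle to $P(z)/z^K$ outside the inscribed circle and to $P$ inside the polygon. Since $-\ln\cos u\le u^2$ on $[0,\pi/4]$,

$$
|P(1)|\le\big(\cos(2\pi/N)\big)^{-K}\max_\Sigma|P|\le\mathrm e^{\pi^2/16}\max_\Sigma|P| .
$$

We have $\mathrm e^{\pi^2/16}<2$, and the polynomials of degree at most $K$ with $\max_\Sigma|P|=1$ are equicontinuous. So (17) holds on a sufficiently fine finite subset of $\Sigma$, and Lemma IV.1 applies. ∎

## V. Illustrative examples

Two rings explain the form of (8). On the undirected ring the slowest eigenvalue is real and of order $N^{-2}$, which calls for lightly damped momentum. However, a delay-free momentum law with characteristic polynomial $s^2+bs+\lambda$, $b>0$, is stable only if $b^2\operatorname{Re}\lambda>(\operatorname{Im}\lambda)^2$. On the directed ring this requires $b^2>1+\cos(2\pi/N)$, which excludes light damping.

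The directed ring attains equality in the first bound of (6), and its nonzero eigenvalues have modulus at least $4/N$. Algorithm (8) uses this separation of scales. Take $U=N$ and $\epsilon=N^{-1/2}$. In rescaled time, the delay-free modes solve $g(s)=-N\lambda$, with $g$ as in (18) below. Near zero, $g(s)\approx2s(s+\epsilon)$, which is momentum. For large $|s|$, $g(s)\approx s+1$, which is a damped first-order law. The square-root acceleration thus acts only on eigenvalues between $N^{-2}$ and $N^{-1}$, and the resulting time scale is $N\cdot\sqrt N$.

## VI. Conclusions

For fixed SCWB digraphs with integer weights and bounded degree, we showed that the best worst-case tracking error of a linear anonymous algorithm is of order $\gamma\tau N^{3/2}$. We (a) expressed the asymmetry of the Laplacian pseudoinverse through a random Euler tour, (b) attained this order in continuous and discrete time under nonuniform time-varying delays of time-stamped messages, and (c) proved a matching lower bound, together with a quadratic one for real weights. The constants were not optimized, so the improvement over (2) is asymptotic in $N$. The optimal dependence on $d$ and the case of switching digraphs are not settled here.

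## Appendix: stability and gains of the delay-free system

Throughout, (10) holds, $\epsilon=4\rho\le1/10$, and $s=-\rho+\mathrm i\omega$. Define

$$
n(s)=(s+1)(s+\epsilon)+1,\qquad g(s)=\frac{s(s+\epsilon)(s+2)}{n(s)},\qquad h(s)=\frac1{g(s)} . \tag{18}
$$

The roots $s_\pm$ of $n$ are conjugate, with real part $-(1+\epsilon)/2$ and imaginary parts of modulus less than one. On the line $\operatorname{Re}s=-\rho$ we have

$$
|n(s)|\asymp(1+|s|)^2,\qquad \rho\le|s|\le|s+\epsilon|\le3|s| .
$$

**Lemma A.1** (Resolvent estimates). *Let $(g(s)I+B)u=b$.*

*(a) If $|\omega|\le3$, then*

$$
\|Bu\|\lesssim\frac{|s|\,\|b\|}{\rho+|s|^2},\qquad \|u\|\lesssim\frac{\|b\|}{|s|(\rho+|s|^2)} .
$$

*(b) If $|\omega|\ge3$, then $|g(s)-s-1|\le3/4$, $\|u\|\le5\|b\|$ and $|s|\,|u|_B\lesssim\sqrt D\,\|b\|$.*

*Proof.* (a) Let $\mathcal R=\{z:0<\operatorname{Re}z\le\epsilon^{-2},\ |\operatorname{Im}z|\le1/6\}$. We first show that

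$$
\operatorname{dist}(-h(s),\mathcal R)\gtrsim(\rho+|s|^2)/|s|^3 . \tag{19}
$$

Expand

$$
h=\frac{k_1}{s+2}+\frac{k_2}{s+\epsilon}+\frac{k_3}{s(s+\epsilon)},\qquad k_2=\frac{1-\epsilon}{2(2-\epsilon)},\quad k_1=1-k_2,\quad k_3=\frac{1+\epsilon}2 .
$$

Here $0.23\le k_2\le0.25$ and $s(s+\epsilon)=-3\rho^2-\omega^2+2\mathrm i\rho\omega$. If $|\omega|\le\rho$, then, using $\rho\le1/40$,

$$
-\operatorname{Re}h\ge\frac{k_3(3\rho^2+\omega^2)}{(\rho^2+\omega^2)(9\rho^2+\omega^2)}-\frac1{3\rho}\ge\Big(\frac1{10}-\frac1{120}\Big)\frac1{\rho^2}\ge\frac1{\epsilon^2}+\frac1{40\rho^2}.
$$

This gives (19), because $|s|\asymp\rho$. If $\rho\le|\omega|\le3$, we use

$$
|\operatorname{Im}h|=|\omega|\Big(\frac{k_1}{|s+2|^2}+\frac{k_2}{|s+\epsilon|^2}+\frac{2\rho k_3}{|s|^2|s+\epsilon|^2}\Big).
$$

For $|\omega|\ge1$, the first two terms contribute at least $|\omega|/(4+\omega^2)\ge1/5$. For $\rho\le|\omega|\le1$, the second alone contributes at least $k_2/\max\{10\rho,1+9\rho^2\}\ge1/5$. The distance is therefore at least $|\operatorname{Im}h|-1/6\ge|\operatorname{Im}h|/6$. Since $|\omega|\asymp|s|$, the last two terms give (19).

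Let $u\ne0$ and $q=Bu$. By (10), $\|q\|\ge\epsilon^2\|u\|$, and

$$
q^*u/\|q\|^2\in\mathcal R. \tag{20}
$$

Multiplying $u+hq=hb$ by $q^*$ gives $\operatorname{dist}(-h,\mathcal R)\|q\|\le|h|\|b\|$. As $|h|\asymp|s|^{-2}$, the first estimate follows. The second follows from $\|u\|\le|h|(\|b\|+\|q\|)$ and $|s|/(\rho+|s|^2)\gtrsim1$.

(b) We have $g=s+1-(s-s_+)^{-1}-(s-s_-)^{-1}$. Hence

$$
|g-s-1|\le2|\omega|/(\omega^2-1)\le3/4 .
$$

In particular, $\operatorname{Re}g\ge1/5$ and $|g|\asymp|s|$. Then $\|u\|^2/5\le\operatorname{Re}u^*b$, so $\|u\|\le5\|b\|$. Finally, $gu=b-Bu$ gives

$$
|g|^2|u|_B^2=\operatorname{Re}(g\,b^*Bu)-(\operatorname{Re}g)\|Bu\|^2\le|g|\,\|b\|\sqrt D\,|u|_B ,
$$

which proves the last claim. ∎

**Proof of Lemma III.1.**

*Stability.* Eliminating $\tilde x$ and $\xi$ shows that each eigenvalue of (12) is a root of the monic cubic $s(s+\epsilon)(s+2)+a\,n(s)$ for some eigenvalue $a$ of $B$. By (20), $1/a\in\mathcal R$.

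For any $a$ with $1/a\in\mathcal R$, this cubic has no root on $\operatorname{Re}s=-\rho$. This follows from (19) when $|\omega|\le3$, and from $\operatorname{Re}(g+a)>0$ otherwise. Since $\mathcal R$ is connected, the number of roots to the right of this line does not depend on $a$. As $a\to+\infty$, two roots tend to $s_\pm$ and the third to $-\infty$. That number is therefore zero.

*First inequality in (13).* Fix $t$ and let $M=[f]_t+[\tilde\eta]_t$. By causality we may set the inputs to zero outside $[0,t]$. Each signal multiplied by $\mathrm e^{\rho\zeta}$ then lies in $L^2(\mathbb R)$, and a hat will denote the Fourier transform of this product. Dropping the tildes, (12) gives

$$
\hat x=(s+\epsilon)\hat v,\qquad \hat w=n(s)\hat v,\qquad (gI+B)\hat v=b:=\frac{(s+2)\hat f+s\hat\eta}{n(s)} .
$$

Let $m(\omega)=\|\hat f\|+\|\hat\eta\|$. Then $\|m\|_{L^2}\lesssim M$ and $\|b\|\lesssim m/(1+|s|)$. For $|\omega|\le3$, Lemma A.1(a) and $D\epsilon^2\ge1$ give

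$$
|\hat w|_B^2\lesssim\|\hat v\|\,\|B\hat v\|\lesssim m^2/\rho^2\lesssim Dm^2 .
$$

For $|\omega|>3$, Lemma A.1(b) gives $|\hat w|_B^2\lesssim Dm^2$ as well. Plancherel's theorem proves the first inequality.

*Second inequality in (13).* Let $V$ and $X$ be the inverse Fourier transforms of $\hat v\,1_{|\omega|\le3}$ and $\hat x\,1_{|\omega|>3}$. Both are real, and

$$
\mathrm e^{\rho\zeta}\tilde x(\zeta)=\dot V(\zeta)+3\rho V(\zeta)+X(\zeta). \tag{21}
$$

For $|\omega|>3$, Lemma A.1(b) gives $\|\hat x\|\lesssim m$ and

$$
\|(\mathrm i\omega I+B)\hat x\|\le|\mathrm i\omega-g|\,\|\hat x\|+|s+\epsilon|\,\|b\|\lesssim m .
$$

Thus $X\in H^1(\mathbb R)$, and both $X$ and $\dot X+BX$ have $L^2$ norm $\lesssim M$. Integrating $\frac{\mathrm d}{\mathrm d\zeta}\|X\|^2\le2X^\top(\dot X+BX)$ from $-\infty$ gives $\|X(t)\|\lesssim M$.

For $|\omega|\le3$, we have $(s+2)/n(s)=2+O(|s|)$ and $s(s+\epsilon)=-\omega^2+O(\rho|s|)$. Hence $|g+2\omega^2|\lesssim|s|(\rho+|s|^2)$. Lemma A.1(a) and Plancherel's theorem now give

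$$
\|2\ddot V+BV\|_{L^2}\lesssim M,\quad \|\dot V\|_{L^2}\lesssim\frac M\rho,\quad \|BV\|_{L^2}\lesssim\frac M{\sqrt\rho},\quad \|B\dot V\|_{L^2}\lesssim M .
$$

Consider $H=2\|\dot V\|^2+V^\top BV$. It tends to zero at $-\infty$ because $V$ is a band-limited $L^2$ function. Its derivative is

$$
\dot H=2\dot V^\top(2\ddot V+BV)+\big(V^\top B\dot V-\dot V^\top BV\big).
$$

The last bracket is $\operatorname{Im}u^*Bu$ for $u=V+\mathrm i\dot V$. By (10), it is at most $\frac16(\|BV\|^2+\|B\dot V\|^2)$. Integration gives $H(t)\lesssim M^2/\rho$.

Since $V^\top BV\ge16\rho^2\|V\|^2$, we obtain $\|\dot V(t)+3\rho V(t)\|\lesssim M/\sqrt\rho$. Together with (21) and the bound on $X$, this proves the second inequality. ∎
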